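\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Sample Complexity of Purity Estimation for Nearly Pure States with Limited Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many copies are needed to estimate the purity of a nearly pure state when an $r$-dimensional quantum register can be kept within each pair of copies.
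For $d$-dimensional states with $1-\tr\rho^2\le\eta$, additive error $\eps\le\eta/16$, and failure probability $\delta$, the answer is
\[
\Theta\left(\max\left\{\frac{\eta\log(1/\delta)}{\eps^2},\ \min\left\{\frac{\sqrt{d\log(1/\delta)}}{\eps},\ \frac{d\eta\log(1/\delta)}{r\eps^2}\right\}\right\}\right).
\]
This was known for $\eta=1$ and constant $\delta$.
We also show that deciding whether a state is pure or $\eps$-far from pure takes $\Theta(\min\{\sqrt d,d/r\}/\eps)$ copies.
Thus adaptive single-copy measurements achieve the $1/\eps$ scaling of the SWAP test, whereas nonadaptive ones need $\widetilde\Omega(\eps^{-2})$ copies.
The upper bound filters out most of a learned principal direction before counting collisions.
The lower bound combines a transport inequality with an exponential moment bound on posterior entropy, and holds even when the intended pure state is known.
As an application, we obtain impurity-dependent bounds for identifying the purest of $K$ states, which match up to logarithmic factors at constant confidence.
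\end{abstract}

\section{Introduction}

The purity $P(\rho)=\tr\rho^2$ of a state on $\CC^d$ measures the incoherent part of its preparation error.
\citet{li} recently settled the worst-case cost of estimating it when an $r$-dimensional register links the two copies of each pair.
Matching an algorithm of \citet{gong}, they showed that additive error $\eps$ takes
\begin{equation}\label{eq:old}
\Theta\big(\max\{\eps^{-2},\min\{\sqrt d/\eps,\ d/(r\eps^2)\}\}\big)
\end{equation}
copies at constant confidence.
By this formula, memory helps only when $r\gg\sqrt d/\eps$, and no register helps once $\eps\le d^{-1/2}$.

The hard states behind Equation~\eqref{eq:old} contain a constant fraction of white noise.
A good device produces states with small \emph{impurity} $q(\rho):=1-P(\rho)$, and high accuracy is needed precisely because this number is small.
For such states $\eps^{-2}$ is not a statistical limit, since the SWAP test detects impurity $\eps$ with $O(1/\eps)$ copies \citep{mdw}.
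Without memory, one can count collisions using $O(\eps^{-2}+\sqrt d/\eps)$ copies \citep{all}, or learn the principal eigenvector and project onto it using $O(d/\eps)$ copies.
The best lower bound we know of for this task is $\Omega(\sqrt{d/\eps})$ \citep{akresh}.
We therefore ask what quantum memory is worth when the states are nearly pure.

\subsection{Main Results}

\noindent\textbf{Purity estimation.}
Write $L=\log(1/\delta)$ and
\begin{equation}\label{eq:rate}
R(\eps,\eta,L)=\max\left\{\frac{\eta L}{\eps^2},\ \min\left\{\frac{\sqrt{dL}}{\eps},\ \frac{d\eta L}{r\eps^2}\right\}\right\}.
\end{equation}
Theorem~\ref{thm:main} shows that $\Theta(R(\eps,\eta,L))$ copies are necessary and sufficient for states of impurity at most $\eta$.
Three consequences follow.
First, when $\eta=\Theta(\eps)$ and $\delta$ is constant, memory starts to help at $r\approx\sqrt d$ at every accuracy, and full memory saves a factor $\sqrt d$.
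Second, the collision term grows only as $\sqrt{\log(1/\delta)}$, so repeating a constant-confidence estimator is suboptimal even for $\eta=1$.
Third, in contrast to Equation~\eqref{eq:old}, this rate requires adaptivity.
Theorem~\ref{thm:na} determines the nonadaptive rate up to logarithms.
Table~\ref{tab:compare} places these bounds next to earlier ones.

\begin{table}[htbp]
\caption{Purity estimation and testing. Confidence is constant unless $L$ appears.}
\label{tab:compare}
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Reference} & \textbf{Sample complexity}\\
\midrule
Estimation, all states & \citet{gong,li} & $\Theta(R(\eps,1,1))$\\
Estimation, impurity $\le\eta$ & This work (Theorem~\ref{thm:main}) & $\Theta(R(\eps,\eta,L))$\\
\midrule
Testing, constant $\eps$ & \citet{cgy} & $\Theta(\min\{\sqrt d,d/r\})$\\
Testing, $r=1$ & \citet{all} & $O(\eps^{-2}+\sqrt d/\eps)$\\
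Testing, $r=1$ & \citet{akresh} & $\Omega(\sqrt{d/\eps})$\\
Testing, all $r$ & This work (Corollary~\ref{cor:test}) & $\Theta(\min\{\sqrt{dL}+L,\ dL/r\}/\eps)$\\
Testing, $r=1$, nonadaptive & This work (Theorem~\ref{thm:na}) & $\widetilde\Theta(L/\eps^{2}+\sqrt{dL}/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Purest state identification.}
Given $K$ sources with impurities $q_i$ and purity gaps $\Delta_i$, we find the purest using $\widetilde O(\sum_iR(\Delta_i,q_i,1))$ copies, where the sum runs over the suboptimal sources (Theorem~\ref{thm:id-upper}).
The algorithm knows neither the gaps nor the impurities.
Theorem~\ref{thm:id-lower} matches this bound on every instance made of weakly depolarized pure states.
If the impurities and gaps are all of order $\Delta$, the cost is $\widetilde\Theta(K\min\{\sqrt d,d/r\}/\Delta)$.
The budget of \citet{li}, which is optimal when only the gaps are specified, is at least of order $K/\Delta^2$.

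\subsection{Overview of Techniques}

\noindent\textbf{Upper bound.}
With $N$ copies, the principal eigenvector of a nearly pure state can be learned to infidelity about $d/N$.
At $N=\sqrt d/\eps$ this error exceeds $\eps$ by a factor $\sqrt d$, so projecting onto the estimate does not reveal the impurity.
We instead attenuate the estimated direction until its weight is comparable to that of its complement.
Most copies are lost, but the impurity of the survivors is magnified by the reciprocal of the survival probability.
This leaves the cost $\sqrt d/\eps$ unchanged and lowers the cost $\eps^{-2}$.
We then count collisions among independent Gaussian measurement vectors.
Taking a median over groups of vectors, rather than groups of copies, gives the factor $\sqrt L$.

\noindent\textbf{Lower bound.}
The Fisher information bound of \citet{li} controls total variation distance, which cannot resolve exponentially small errors.
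We bound the Bhattacharyya overlap of the two record laws instead.
Under one hypothesis, a known target suffers a coherent error in a fixed Haar direction.
Under the other, the direction is redrawn for every copy.
Talagrand's transport inequality bounds the advantage conferred by a history in terms of the relative entropy of its posterior.
We need this entropy under a law midway between the hypotheses.
An exponential moment bound transfers it to that law and yields an inequality that can be solved for the overlap.

\subsection{Related Work}

\noindent\textbf{Quantum memory and purity testing.}
\citet{cchl} proved the $\Omega(\sqrt d)$ bound for single-copy purity testing, and \citet{cgy} found the memory tradeoff at constant accuracy.
\citet{as} prove a lower bound at constant accuracy for memory that is never reset.
The bound of \citet{akresh} holds for all measurements with positive partial transpose, and we improve it only for adaptive single-copy measurements.
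The closest work is \citet{li}.
We reuse their rank argument for one compressed pair, their analysis of the partial SWAP test of \citet{gong}, and their simulation of auxiliary sources.

\noindent\textbf{Adaptive estimation.}
Learning the Bloch direction before measuring purity goes back to \citet{bagan} for a qubit.
Adaptivity also gives quadratic gains in tomography under infidelity \citep{mahler,chlls}.
\citet{lw} determine the single-copy cost of estimating $P$ to multiplicative error, with a two-stage estimator that is optimal at high precision.
Their hard states are nearly maximally mixed, while our results cover multiplicative error in $1-P$.
\citet{liu} uses adaptive filtering for higher moments at constant accuracy.

\noindent\textbf{High confidence and functional inequalities.}
The term $\sqrt{d\log(1/\delta)}$ has a classical counterpart in identity testing \citep{dgpp}.
We use the transport inequality of \citet{talagrand} in the form due to \citet{ov}.
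Lemma~\ref{lem:entropy} rests on an elementary case of holomorphic hypercontractivity \citep{janson}, and the midpoint law is a standard device related to Hellinger processes \citep{js}.
\citet{keskin} apply a log-Sobolev inequality to the mean information in adaptive tomography.

\noindent\textbf{Purest state identification.}
\citet{yu} introduced the problem with a fixed budget, and \citet{li} treated fixed confidence.
Like the latter, we use successive elimination \citep{evendar}.

\section{Problem Setup and Measurement Model}

Throughout, $d=2^n\ge2$ and $r=2^k\le d$.
The letters $c,C$ denote positive universal constants that may change between lines.

\subsection{Two-Copy Reset Quantum Memory}

We work in the model of \citet{gong} and \citet{li}.
A round consumes two copies.
An instrument maps the first to a classical outcome and a register of dimension $r$.
A POVM, which may depend on that outcome, then measures the register together with the second copy.
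Only classical data pass between rounds.
After refining the first outcome to a single Kraus operator, the effects of a round are
\begin{equation}\label{eq:effects}
E_{s,y}=(M_s^\dagger\otimes I)F_{s,y}(M_s\otimes I),\qquad M_s:\CC^d\to\CC^r,\quad\sum_sM_s^\dagger M_s=I,\quad\sum_yF_{s,y}=I.
\end{equation}
The choice of round measurement may depend on a random seed and on all earlier outcomes, which together form the record.
A protocol is \emph{nonadaptive} if the seed alone determines these choices.
We write sums over outcomes.
For standard Borel outcomes, read them as integrals of effect densities against the outcome law of the maximally mixed input, as in \citet[Appendix A.2]{li}.

\subsection{Estimation, Testing, and Identification Problems}

Let $N^\star(\eps,\eta,\delta)$ be the least deterministic copy budget with which some protocol achieves $\Pr(|\widehat P-P(\rho)|>\eps)\le\delta$ whenever $q(\rho)\le\eta$.
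An \emph{$\eps$-purity tester} distinguishes pure states from states at trace distance at least $\eps$ from every pure state, with both errors at most $\delta$.
The trace distance from $\rho$ to the pure states is $1-\lambda_{\max}(\rho)\le q(\rho)$.

In identification there are $K\ge2$ sources with impurities $q_i$ and a unique minimizer $i^\star$.
The gaps are $\Delta_i=q_i-q_{i^\star}$.
Each round uses two copies of one chosen source, and $T$ counts all copies.
An algorithm is \emph{$\delta$-correct} if it stops and returns $i^\star$ with probability at least $1-\delta$ on every such instance.

\subsection{Bhattacharyya Overlap}

For distributions $p,p'$, let $B(p,p')=\sum_y\sqrt{p(y)p'(y)}$.
We use three standard facts.
\begin{itemize}
\item[(B1)] $B$ is jointly concave and does not decrease under postprocessing.
Moreover, $\sqrt{1-B}$ is a metric and $1-B(p,p')\le\frac12\sum_y(p(y)-p'(y))^2/p(y)$.
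\item[(B2)] The outcome laws of a measurement on $\rho$ and $\rho'$ have overlap at least the root fidelity $\|\sqrt\rho\sqrt{\rho'}\|_1$.
The root fidelity is multiplicative and does not decrease under channels.
\item[(B3)] If a test separates $p$ from $p'$ with both errors at most $\delta\le1/3$, then $B\le2\sqrt{\delta(1-\delta)}$.
Hence $-\log B\ge c\log(1/\delta)$.
\end{itemize}

\section{Purity Estimation}

\subsection{Optimal Sample Complexity}

\begin{theorem}[Optimal sample complexity]\label{thm:main}
For $0<\eta\le1$, $0<\eps\le\eta/16$, $0<\delta\le1/3$, and $L=\log(1/\delta)$,
\[
N^\star(\eps,\eta,\delta)=\Theta(R(\eps,\eta,L))
\]
with universal constants.
The lower bound remains valid if the learner is given a unit vector $\ket0$ with $\bra0\rho\ket0\ge1-\eta/4$.
\end{theorem}

\begin{corollary}[Purity testing]\label{cor:test}
For $0<\eps\le1/8$ and $0<\delta\le1/3$, the optimal budget of an $\eps$-purity tester is
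$\Theta(R(\eps,\eps,L))=\Theta(\min\{\sqrt{dL}+L,\ dL/r\}/\eps)$.
\end{corollary}

\noindent\textbf{Memory regimes.}
The threshold for useful memory is $r_*=(\eta/\eps)\sqrt{dL}$, as shown in Table~\ref{tab:regimes}.
It depends on the accuracy only through the relative error $\eps/\eta$.
For purity testing at constant confidence, the threshold is $n/2$ qubits however small $\eps$ is.

\begin{table}[htbp]
\caption{Regimes of Theorem~\ref{thm:main}.}
\label{tab:regimes}
\centering\small
\begin{tabular}{llll}
\toprule
Threshold & Register dimension & Sample complexity & Speedup over $r=1$\\
\midrule
$r_*\ge d$ & $1\le r\le d$ & $\Theta(\eta L/\eps^2)$ & $\Theta(1)$\\
$r_*<d$ & $1\le r\le r_*$ & $\Theta(\sqrt{dL}/\eps)$ & $\Theta(1)$\\
$r_*<d$ & $r_*<r\le d$ & $\Theta(d\eta L/(r\eps^2))$ & $\Theta(r/r_*)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Upper Bound by Adaptive Filtering}

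The upper bounds follow from a guarantee that holds for every state and needs no knowledge of its impurity.

\begin{proposition}[Impurity-dependent error]\label{prop:upper}
For every even $N$ and every $L\ge1$, each of the following estimators uses at most $N$ copies and satisfies $|\widehat q-q(\rho)|\le\alpha\sqrt{q(\rho)}+\beta$ with probability at least $1-e^{-L}$.
\begin{enumerate}
\item The filter estimator uses adaptive single-copy measurements and has $\alpha=C\sqrt{L/N}$ and $\beta=C\sqrt{L(d+L)}/N$.
\item The block estimator requires $r\ge2$, is nonadaptive, and has $\alpha=C\sqrt{dL/(rN)}$ and $\beta=CdL/(rN)$.
\end{enumerate}
\end{proposition}

The filter estimator is built from the next lemma, proved in Appendix~\ref{app:collision}.

\begin{lemma}[Filtered collisions]\label{lem:collision}
Let $A$ be a known operator with $\|A\|\le1$, and let $m>0$ be a known upper bound on $\tr(A\rho A^\dagger)$.
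For $L\ge1$ and $N\ge6L$, nonadaptive single-copy measurements of at most $N$ copies estimate $\tr[(A\rho A^\dagger)^2]$ to within
\[
Cm\sqrt{L(d+L+mN)}\,/N
\]
with probability at least $1-3e^{-L}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The block test measures both copies in a common Haar-random decomposition into blocks of dimension $r$ and applies a SWAP test when the labels agree.
Its antisymmetric outcome has probability $q(\rho)(r-1)/(2(d-1))$ \citep[Appendix B.1]{li}.
Bernstein's inequality for $N/2$ independent tests gives the second part.

For the first part, put $N'=\lfloor N/4\rfloor$ and $q=q(\rho)$.
We prove failure probability at most $9e^{-L}$, after which $L$ can be replaced by $L+3$.
If $N'<6L$, the output $0$ suffices.
Otherwise proceed as follows.
\begin{enumerate}
\item Measure $N'$ copies with the uniform POVM, obtaining unit vectors $x_j$.
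Let $\phi$ be a top eigenvector of $\widehat\rho=\frac{d+1}{N'}\sum_j\proj{x_j}-I$.
\item Measure $N'$ copies with $\{\proj\phi,I-\proj\phi\}$.
Let $\widehat v$ be the frequency of the second outcome, and set $s=\min\{1,2\widehat v+4L/N'\}$.
\item For $z\in\{0,s\}$, let $A_z=\sqrt z\proj\phi+(I-\proj\phi)$.
Estimate $T_z=\tr[(A_z\rho A_z)^2]$ by Lemma~\ref{lem:collision}, with $N'$ copies and $m=2s$.
\item Return $\widehat q=1-(1-s)(1-\widehat v)^2-[\widehat T_s-(1-s)\widehat T_0]/s$.
\end{enumerate}
Let $v=1-\bra\phi\rho\ket\phi$ and $b=(I-\proj\phi)\rho\ket\phi$.
Expanding in blocks gives $T_z=z^2(1-v)^2+2z\|b\|^2+T_0$ for every $z\ge0$, and $T_1=P(\rho)$.
Eliminating $\|b\|^2$ yields
\begin{equation}\label{eq:filter}
P(\rho)=(1-s)(1-v)^2+\frac{T_s-(1-s)T_0}{s}.
\end{equation}

We first show that, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:pilot}
v\le C\big(q+(d+L)/N'\big).
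\end{equation}
\citet[proof of Theorem 2]{guta} show that $\Pr(\|\widehat\rho-\rho\|\ge\xi)\le2\exp(Cd-cN'\xi^2)$ for $0<\xi\le1$.
Take $\xi$ to be a large constant times $\sqrt{(d+L)/N'}$.
We may assume $\xi\le1/8$ and $q\le1/4$, since otherwise Equation~\eqref{eq:pilot} is trivial.
The top eigenvalue of $\rho$ is at least $1-q$, so its other eigenvalues are at most $1/4$.
When $\|\widehat\rho-\rho\|\le\xi$, the top eigenvalue $\mu$ of $\widehat\rho$ is at least $5/8$.
Let $\Pi'$ project onto the complement of the top eigenvector of $\rho$.
The identity $(\mu-\rho)\Pi'\phi=\Pi'(\widehat\rho-\rho)\phi$ gives $\|\Pi'\phi\|\le3\xi$, and hence $v\le q+9\xi^2$.

Given $\phi$, Bernstein's inequality shows that, with probability at least $1-2e^{-L}$,
\[
|\widehat v-v|\le\sqrt{2vL/N'}+L/N'\le v/2+2L/N'.
\]
Then $v\le s\le3v+8L/N'$.
In particular $\tr(A_z\rho A_z)\le s+v\le2s$, so Lemma~\ref{lem:collision} applies to both calls.
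Its factor $m=2s$ cancels the denominator in Equation~\eqref{eq:filter}, leaving
\[
|\widehat q-q|\le2|\widehat v-v|+\frac{C\sqrt{L(d+L+sN')}}{N'}\le\frac{C\sqrt{L(d+L+qN')}}{N'}.
\]
The last step uses Equation~\eqref{eq:pilot}.
\end{proof}

Comparing with Equation~\eqref{eq:rate}, for each constant $\gamma>0$ there is $C_\gamma$ such that
\begin{equation}\label{eq:budget}
\eps\le\eta\ \text{ and }\ N\ge C_\gamma R(\eps,\eta,L)\quad\Longrightarrow\quad\alpha\sqrt\eta+\beta\le\gamma\eps\ \text{ for one of the estimators}.
\end{equation}
Here we used $L/\eps\le\eta L/\eps^2$, and the fact that for $r=1$ the minimum in Equation~\eqref{eq:rate} is $\sqrt{dL}/\eps$.
Taking $\gamma=1$ proves the upper bound in Theorem~\ref{thm:main}.
For Corollary~\ref{cor:test}, take $\eta=\eps$ and $\gamma=1/4$.
Then $q=0$ gives $\widehat q\le\eps/4$, while $q\ge\eps$ gives $\widehat q\ge3\eps/4$.

\subsection{Matching Lower Bound under Adaptive Measurements}

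\subsubsection{Hard Instance and Overlap Bound}

Fix a unit vector $\ket0$, and put $\Pi=I-\proj0$ and $D=d-1$.
Let $\sigma$ be the uniform law on unit vectors $u$ in the range of $\Pi$.
For $0<a\le w\le1/4$, define $b\in[0,w]$ by $(1-b)(1-a)=1-w$, and set
\[
\ket{\psi_u}=\sqrt{1-a}\ket0+\sqrt a\ket u,\qquad
\rho_u=(1-b)\proj{\psi_u}+b\frac\Pi D,\qquad
\tau_w=(1-w)\proj0+w\frac\Pi D.
\]
Then $\int\rho_u\,d\sigma=\tau_w$, and $\rho_u$ is the image of $\proj{\psi_u}$ under a channel that does not depend on $u$.
We have $q(\tau_w)=2w-(1+1/D)w^2\in[w,2w]$, with derivative greater than $1$ for $w<1/4$.
Also $\tr(\rho_u\tau_w)=\tr\tau_w^2$, so
\[
P(\rho_u)-P(\tau_w)=\|\rho_u-\tau_w\|_2^2\ge2(1-b)^2a(1-a)\ge9a/8.
\]
Call $\tau_{w-a}$ and the states $\rho_u$ the \emph{alternatives}.
Each has purity greater than $P(\tau_w)+a$, and each is pure when $a=w$.

For a protocol with $J$ rounds, let $Q_0$ be the record law on input $\tau_w$.
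Let $Q_1$ be the record law on input $\rho_u$, where $u\sim\sigma$ is drawn once.

\begin{lemma}[Overlap of the complete records]\label{lem:overlap}
For $d\ge4$, every adaptive protocol with $J$ rounds and register dimension $r$ satisfies
\[
-\log B(Q_0,Q_1)\le C\min\left\{Ja,\ \frac{Ja+J^2a^2+Jra^2/w}{d}\right\}.
\]
\end{lemma}

\subsubsection{Local Bounds and the Memory Dimension}

Fix one round measurement.
Write $p_0$ for its outcome law on $\tau_w^{\otimes2}$ and $p_u$ for its law on $\rho_u^{\otimes2}$.
For a probability measure $\pi$ on directions, put $p_\pi=\int p_u\,d\pi$.

\begin{lemma}[Local bounds]\label{lem:local}
For $d\ge4$ and every $\pi$,
\[
B(p_0,p_\pi)\ge(1-2a)^2,\qquad
1-B(p_\sigma,p_\pi)\le\frac{a\KL(\pi\|\sigma)}{D-1},\qquad
1-B(p_0,p_\sigma)\le\frac{8ra^2}{wD}.
\]
\end{lemma}

The second inequality is the transport step.
Only the third uses the size of the register.
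Appendix~\ref{app:local} proves all three.

\subsubsection{An Exponential Moment for Posterior Entropy}

\begin{lemma}\label{lem:entropy}
Draw $u\sim\sigma$ and apply any POVM to $\rho_u^{\otimes m}$.
If $H$ is the outcome and $\pi_H$ is the posterior of $u$, then
\[
\E\exp\big(\tfrac12\KL(\pi_H\|\sigma)\big)\le2(1+3a)^m.
\]
\end{lemma}

\begin{proof}
Absorb the fixed channel into the POVM $\{E_h\}$, so that the input is $\psi_u^{\otimes m}$.
Write $\psi_u^{\otimes m}=\sum_{j=0}^m\Psi_j(u)$, where $\Psi_j(u)$ collects the terms with exactly $j$ factors equal to $u$.
Then $\Psi_j$ is a homogeneous holomorphic polynomial of degree $j$, and $\|\Psi_j(u)\|^2=\binom mja^j(1-a)^{m-j}$.
Norms of functions below are taken with respect to $\sigma$.

A scalar homogeneous holomorphic polynomial of degree $j$ has the form $f_j(u)=\langle t,u^{\otimes j}\rangle$ with $t$ symmetric.
The average of $\proj u^{\otimes j}$ is the symmetric projector divided by $s_j=\binom{D+j-1}{j}$.
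Hence $\|f_j\|_2^2=\|t\|^2/s_j$ and $\|f_j\|_4^4\le\|t\|^4/s_{2j}$.
Since $s_j^2/s_{2j}\le\binom{2j}{j}\le4^j$, we get $\|f_j\|_4\le2^{j/2}\|f_j\|_2$.
For $f=\sum_jf_j$, the triangle and Cauchy--Schwarz inequalities give
\[
\big\||f|^2\big\|_2=\|f\|_4^2\le\Big(\sum_j2^{j/2}\|f_j\|_2\Big)^2\le2\sum_j4^j\|f_j\|_2^2.
\]
Decompose $E_h$ into rank-one terms $\proj x$ and apply this to each $f(u)=\langle x,\psi_u^{\otimes m}\rangle$.
The likelihood $\Lambda_h(u)=\Pr(H=h\mid u)$ then satisfies
\[
\|\Lambda_h\|_2\le2\sum_j4^j\int\langle\Psi_j(u),E_h\Psi_j(u)\rangle\,d\sigma.
\]
Summing over $h$ gives $\sum_h\|\Lambda_h\|_2\le2(1+3a)^m$.
The posterior has density $\Lambda_h/\Pr(H=h)$, and Jensen's inequality gives $\KL(\pi\|\sigma)\le\log\|d\pi/d\sigma\|_2^2$.
The expectation in the lemma is therefore at most $\sum_h\|\Lambda_h\|_2$.
\end{proof}

\subsubsection{Controlling the Overlap under Adaptation}

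\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $H_t$ be the record after $t$ rounds, including the seed.
For a history $h$, let $\pi_h$ be the posterior of $u$ in the experiment defining $Q_1$.
Because the register is reset, the next outcome has law $p_0$ under $Q_0$ and law $p_{\pi_h}$ under $Q_1$, for the measurement selected at $h$.
Put $\ell(h)=-\log B(p_0,p_{\pi_h})$.

The first bound of Lemma~\ref{lem:local} gives $\ell(h)\le6a$ and $B(p_0,p_{\pi_h})\ge1/4$.
Since $-\log x\le2(1-x)$ on $[1/4,1]$, the other two bounds and the triangle inequality in (B1) give
\begin{equation}\label{eq:step}
\ell(h)\le\frac{4a}{D-1}\KL(\pi_h\|\sigma)+\frac{32ra^2}{wD}.
\end{equation}

Define the midpoint law $\widetilde Q$ on records as follows.
The seed has its usual law, and at history $h$ the next outcome $y$ has probability $e^{\ell(h)}\sqrt{p_0(y)p_{\pi_h}(y)}$.
Thus
\[
\widetilde Q(H_J)=\sqrt{Q_0(H_J)Q_1(H_J)}\,\exp\Big(\sum_{t<J}\ell(H_t)\Big).
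\]
Let $\Phi=\E_{\widetilde Q}\sum_{t<J}\ell(H_t)$, so that $\Phi\le6Ja$.
Summing the displayed identity and applying Jensen's inequality gives
\[
B(Q_0,Q_1)=\E_{\widetilde Q}\exp\Big(-\sum_{t<J}\ell(H_t)\Big)\ge e^{-\Phi}.
\]
Taking logarithms in the same identity gives $\KL(\widetilde Q\|Q_0)+\KL(\widetilde Q\|Q_1)=2\Phi$, so $\KL(\widetilde Q\|Q_1)\le2\Phi$.

For nonnegative $f$, the Donsker--Varadhan inequality states that $\E_{\widetilde Q}f\le\KL(\widetilde Q\|Q_1)+\log\E_{Q_1}e^f$.
Apply it to $f=\frac12\KL(\pi_{H_t}\|\sigma)$.
The history $H_t$ is the outcome of a POVM on $2t\le2J$ copies, so Lemma~\ref{lem:entropy} gives
\[
\E_{\widetilde Q}\KL(\pi_{H_t}\|\sigma)\le4\Phi+2+12Ja.
\]
Summing Equation~\eqref{eq:step} over the rounds now yields
\[
\Phi\le\frac{4Ja}{D-1}\,(4\Phi+2+12Ja)+\frac{32Jra^2}{wD}.
\]
If $Ja\le(D-1)/32$, the coefficient of $\Phi$ on the right is at most $1/2$, and rearranging proves the second bound of the lemma.
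Otherwise $\Phi\le6Ja\le192J^2a^2/(D-1)$, which proves it as well.
\end{proof}

\subsubsection{From Overlap to Testing and Estimation}

\begin{proposition}\label{prop:test}
Let $0<a\le w\le1/4$ and $0<\delta\le1/3$.
Suppose a test with budget $N$ accepts $\tau_w$ and rejects each alternative, in every case with probability at least $1-\delta$.
Then $N\ge cR(a,w,L)$.
\end{proposition}

\begin{proof}
The root fidelity of $\tau_w$ and $\tau_{w-a}$ is the overlap of Bernoulli laws with means $w$ and $w-a$.
By (B1) it is at least $1-a^2/w\ge3/4$.
Facts (B2) and (B3) give $N\ge cwL/a^2$.
This settles $d=2$, where $R(a,w,L)\le2wL/a^2$.

For $d\ge4$, pad the test to $J=\lceil N/2\rceil$ rounds and combine (B3) with Lemma~\ref{lem:overlap}.
The first branch gives $Ja\ge cL\ge c$, so $Ja\le CJ^2a^2$.
The second then gives $J^2a^2+Jra^2/w\ge cdL$.
Hence $J\ge c\min\{\sqrt{dL}/a,\ dwL/(ra^2)\}$.
\end{proof}

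For Theorem~\ref{thm:main}, take $w=\eta/4$ and $a=2\eps$.
All the states involved have impurity at most $\eta$ and fidelity at least $1-\eta/4$ with $\ket0$.
Accepting when $\widehat P\le P(\tau_w)+\eps$ gives a test to which Proposition~\ref{prop:test} applies.
For Corollary~\ref{cor:test}, take $a=w=\eps$.
The alternatives are then pure, and $\tau_w$ is at distance $\eps$ from the pure states.
This completes both proofs.

\subsection{The Necessity of Adaptivity}

Define
\[
R^{\mathrm{na}}(\eps,\eta,L)=\min\left\{\frac L{\eps^2}+\frac{\sqrt{dL}}\eps,\ \frac{d\eta L}{(r-1)\eps^2}\right\},
\]
where the second entry is infinite for $r=1$.

\begin{theorem}[Nonadaptive sample complexity]\label{thm:na}
In the parameter range of Theorem~\ref{thm:main}, the optimal nonadaptive budget lies between $cR^{\mathrm{na}}(\eps,\eta,L)/\log^4(4/\eta)$ and $CR^{\mathrm{na}}(\eps,\eta,L)$.
In the range of Corollary~\ref{cor:test}, the same holds for $\eps$-purity testing with $\eta=\eps$.
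\end{theorem}

In particular, nonadaptive single-copy measurements gain at most a polylogarithmic factor from the promise of small impurity.
The proof is in Appendix~\ref{app:na}.

\section{Purest State Identification}

\subsection{Upper Bound}

The error in Proposition~\ref{prop:upper} depends on the unknown impurity, but the inequality can be inverted to give a confidence set.
Let $N_0=\lceil\min\{\sqrt d,d/r\}\rceil$, and start with all sources active.
Epoch $j=1,2,\ldots$ has three steps.
\begin{enumerate}
\item Run each available estimator on each active source, with $2^jN_0$ copies and confidence parameter $L^{(j)}=\log(4Kj^2/\delta)$.
\item Let $S_i$ be the set of $x\in[0,1]$ satisfying $|\widehat q-x|\le\alpha\sqrt x+\beta$ for each estimator just run on source $i$.
If some $S_i$ is empty, stop with an arbitrary answer.
\item Remove every $i$ for which $\min S_i>\max S_h$ for some active $h$.
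Stop when one source remains and return it.
\end{enumerate}

\begin{theorem}[Identification upper bound]\label{thm:id-upper}
Let $0<\delta\le1/3$ and $L_i=\log(K/\delta)+\log\log(e/\Delta_i)$.
With probability at least $1-\delta$, the algorithm returns $i^\star$ and uses
\[
T\le C\sum_{i\ne i^\star}R(\Delta_i,q_i,L_i)
\]
copies.
\end{theorem}

\subsection{Lower Bound}

\begin{theorem}[Identification lower bound]\label{thm:id-lower}
Let $e_1,\ldots,e_K$ be arbitrary unit vectors, let $0<w_1<w_i\le1/4$ for $i\ge2$, and consider the instance
\[
\rho_i=(1-w_i)\proj{e_i}+w_i\frac{I-\proj{e_i}}{d-1}.
\]
Suppose a $\delta$-correct algorithm with $\delta\le1/8$ returns source $1$ within $T_0$ copies with probability at least $1-\delta$ on this instance.
Then $T_0\ge c\sum_{i=2}^KR(\Delta_i,q_i,1)$.
\end{theorem}

The vectors $e_i$ may coincide, so the bound covers $K$ devices that aim at the same target.
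Appendix~\ref{app:id} proves both theorems.

\section{Discussion}

Our confidence dependence is optimal for deterministic budgets.
At constant confidence, truncation extends the lower bound to expected cost, but we do not determine the optimal expected cost as $\delta\to0$.
The identification bounds also leave a gap in their dependence on $\delta$, and Theorem~\ref{thm:na} leaves a factor $\log^4(4/\eta)$.
Finally, Lemma~\ref{lem:overlap} uses the sequential structure of the record.
Whether $\Omega(\sqrt d/\eps)$ copies are needed by all purity testers with positive partial transpose is not decided here.

\section{Conclusion}

We found the joint dependence of purity estimation on dimension, memory, accuracy, impurity, and confidence in the two-copy reset model.
For nearly pure states, adaptive filtering supplies the same accuracy dependence as the SWAP test.
Quantum memory removes the remaining factor $\sqrt d$ as the register grows from $n/2$ to $n$ qubits.

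\section*{AI Use Statement}
This manuscript and its proofs were produced by an AI system and have not been independently refereed.

\appendix

\section{Purity Estimation: Upper Bound}

\subsection{Proof of Lemma~\ref{lem:collision}}\label{app:collision}

Put $X=A\rho A^\dagger$, $G=\lceil8L\rceil$, $\nu=\lceil(d+mN)/G\rceil$, and $M=2G\nu$.
Then
\[
2\max\{G,d+mN\}\le M\le2(d+mN+G).
\]
Draw independent standard complex Gaussian vectors $g_1,\ldots,g_M$, normalized by $\E g_jg_j^\dagger=I$, and an independent Poisson variable $W$ of mean $N/2$.
Abort if $W>N$ or $\|\sum_jg_jg_j^\dagger\|>32M$.
Otherwise measure $W$ copies with the effects $A^\dagger g_jg_j^\dagger A/(32M)$, completed to a POVM by one discarded outcome.
Let $n_j$ count outcome $j$.

The Poisson tail bound gives $\Pr(W>N)\le e^{-N/6}\le e^{-L}$.
A real standard Gaussian $d\times M$ matrix has norm above $\sqrt d+\sqrt M+x$ with probability at most $e^{-x^2/2}$ \citep[Theorem II.13]{ds}.
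Applying this with $x=2\sqrt M$ to the real and imaginary parts bounds the second abort probability by $2e^{-2M}\le e^{-L}$.

Set $t=N/(64M)$ and $Y_j=g_j^\dagger Xg_j$.
Consider the ideal experiment in which, given the vectors, the $n_j$ are independent Poisson variables of means $tY_j$.
By Poisson splitting, it can be coupled to agree with the real experiment unless an abort occurs.
In the ideal experiment the $n_j$ are independent and identically distributed.

Pair up the indices, and for each pair form the analogue of
\[
Z=\frac{n_1(n_1-1)+n_2(n_2-1)-2n_1n_2}{2t^2}.
\]
Each $Y_j$ is a sum of independent standard exponential variables weighted by the eigenvalues of $X$.
Therefore $\E Y_j^i\le i!\,m^i$, and
\[
\E Z=\tfrac12\E(Y_1-Y_2)^2=\operatorname{Var}(Y_1)=\tr X^2.
\]
With $S=n_1+n_2$ and $\mu=t(Y_1+Y_2)$, we have $|Z|\le S(S-1)/(2t^2)$ and
\[
\E[S^2(S-1)^2\mid\mu]=\mu^4+4\mu^3+2\mu^2.
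\]
Since $tm\le1$, it follows that $\E Z^2\le Cm^2/t^2$.

Split the $G\nu$ pairs into $G$ groups and return the median of the group means.
By Chebyshev's inequality, each mean is within $Cm/(t\sqrt\nu)$ of $\tr X^2$ with probability at least $3/4$.
By Hoeffding's inequality, the median is within this distance with probability at least $1-e^{-G/8}\ge1-e^{-L}$.
Finally, $m/(t\sqrt\nu)=64m\sqrt{2GM}/N$, which is at most the stated error up to a constant.
\qed

\section{Purity Estimation: Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

For unit vectors $u,v$ in the range of $\Pi$,
\[
|\langle\psi_u,\psi_v\rangle|\ge\operatorname{Re}\langle\psi_u,\psi_v\rangle=1-\tfrac a2\|u-v\|^2\ge1-2a.
\]
The state $\tau_w^{\otimes2}$ is a mixture of the states $\rho_v\otimes\rho_{v'}$.
Fact (B2) and joint concavity therefore give the first bound.

Likewise, (B2) gives $1-B(p_u,p_v)\le1-|\langle\psi_u,\psi_v\rangle|^2\le a\|u-v\|^2$.
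Averaging over a coupling of $\pi$ and $\sigma$ and using joint concavity, we obtain
\[
1-B(p_\sigma,p_\pi)\le aW_2(\pi,\sigma)^2.
\]
Here $W_2$ is the quadratic Wasserstein distance for the geodesic metric, which dominates the chordal metric.
On a compact connected Riemannian manifold with Ricci curvature at least $\kappa>0$ and normalized volume $\sigma$, one has $W_2(\pi,\sigma)^2\le(2/\kappa)\KL(\pi\|\sigma)$ \citep{be,ov}.
The sphere $S^{2D-1}$ has $\kappa=2D-2$, which proves the second bound.

For the third bound we adapt the rank argument of \citet{li}.
Let $\Pi_1,\Pi_2$ be projectors and put $V=\sum_{i,j}\ket{i,j}\bra{j,i}$.
Here $j$ runs over an orthonormal basis of the range of $\Pi_1$, and $i$ over one of the range of $\Pi_2$.
We claim that every round measurement satisfies
\begin{equation}\label{eq:rank}
\sum_y\frac{|\tr(E_yV)|^2}{\tr(E_y(\Pi_1\otimes\Pi_2))}\le r\rank\Pi_2,
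\end{equation}
with $0/0=0$.
By Cauchy--Schwarz, refining outcomes cannot decrease the left side, so we may use the effects in Equation~\eqref{eq:effects}.
Put
\[
V_s=(M_s\otimes I)V(M_s^\dagger\otimes I),\qquad G_s=M_s\Pi_1M_s^\dagger\otimes\Pi_2.
\]
Direct multiplication gives $V_s^\dagger V_s=M_s\Pi_1M_s^\dagger\otimes\Pi_2M_s^\dagger M_s\Pi_2$.
In particular $V_s$ vanishes on the kernel of $G_s$.
With $G_s^+$ the pseudoinverse, Cauchy--Schwarz for the trace gives
\[
|\tr(F_{s,y}V_s)|^2\le\tr(F_{s,y}G_s)\,\tr(F_{s,y}V_sG_s^+V_s^\dagger).
\]
Branch $s$ thus contributes at most
\[
\tr(G_s^+V_s^\dagger V_s)=\rank(M_s\Pi_1M_s^\dagger)\tr(\Pi_2M_s^\dagger M_s)\le r\tr(\Pi_2M_s^\dagger M_s).
\]
Summing over $s$ proves Equation~\eqref{eq:rank}.

Let $V_0$ and $V_1$ be the operators $V$ for $(\Pi_1,\Pi_2)=(\Pi,\proj0)$ and $(\Pi,\Pi)$, respectively.
Phase invariance and the identity $\int\proj u^{\otimes2}d\sigma=(\Pi\otimes\Pi+V_1)/(D(D+1))$ give
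\[
\Omega:=\int\rho_u^{\otimes2}d\sigma-\tau_w^{\otimes2}
=(1-b)^2\left[\frac{a(1-a)}D(V_0+V_0^\dagger)+\frac{a^2}{D(D+1)}\Big(V_1-\frac{\Pi\otimes\Pi}D\Big)\right].
\]
Define the seminorm $\|X\|_E^2=\sum_y|\tr(E_yX)|^2/p_0(y)$.
The state $\tau_w^{\otimes2}$ dominates both $\frac{3w}{4D}\Pi\otimes\proj0$ and $\frac{w^2}{D^2}\Pi\otimes\Pi$.
Equation~\eqref{eq:rank} and completeness of the POVM therefore give
\[
\|V_0\|_E^2=\|V_0^\dagger\|_E^2\le\frac{4rD}{3w},\qquad
\|V_1\|_E^2\le\frac{rD^3}{w^2},\qquad
\Big\|\frac{\Pi\otimes\Pi}D\Big\|_E^2\le\frac{D^2}{w^2}.
\]
Since $a/\sqrt w\le1/2$,
\[
\|\Omega\|_E\le a\sqrt{\frac r{wD}}\left(\frac4{\sqrt3}+\frac{2a}{\sqrt w}\right)\le4a\sqrt{\frac r{wD}}.
\]
By (B1), $1-B(p_0,p_\sigma)\le\frac12\|\Omega\|_E^2$, which is the third bound.
\qed

\subsection{Proof of Theorem~\ref{thm:na}}\label{app:na}

The upper bounds follow from Lemma~\ref{lem:collision} with $A=I$ and $m=1$, and from the block estimator.

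For the lower bounds, let $\psi$ be a Haar unit vector in $\CC^d$ and put $\varrho_t=(1-t)\proj\psi+tI/d$.
Fix $0<h\le t\le1/4$ and set $\lambda=\log(1/t)>1$.
For a fixed round measurement, let $p_t$ be its law on $\varrho_t^{\otimes2}$.
We claim that
\begin{equation}\label{eq:na}
\E_\psi[1-B(p_t,p_{t-h})]\le Ch^2\Big(\lambda^4+\frac{r-1}{td}\Big).
\end{equation}

\noindent\textbf{Reduction to one effect.}
By (B1) we may refine the effects in Equation~\eqref{eq:effects} to rank one.
Write them as $c_x\proj x$, with $\|x\|=1$ and $\sum_xc_x=d^2$.
In branch $s$ we have $x\in U_s\otimes\CC^d$, where $U_s$ is the range of $M_s^\dagger$ and has dimension at most $r$.
Let $G_x$ be the average of the two marginals of $\proj x$, and put
\[
X=d^2|\langle x,\psi\otimes\psi\rangle|^2,\qquad Y=d\bra\psi G_x\ket\psi.
\]
Haar moments give $\E X\le2$ and $\E Y^j\le j!$.
The outcome probability is
\[
p_t(x)=\frac{c_x}{d^2}\big[(1-t)^2X+2t(1-t)Y+t^2\big].
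\]
The bracket is at least $(X+tY+t^2)/2$, and it changes by at most $2h(X+Y+t)$ when $t$ is replaced by $t-h$.
Hence (B1) gives
\[
1-B(p_t,p_{t-h})\le4h^2\sum_x\frac{c_x}{d^2}Z_x,\qquad Z_x=\frac{(X+Y+t)^2}{X+tY+t^2}.
\]
We will also use the tail estimate
\begin{equation}\label{eq:tail}
\E[(Y+1)^2;\,Y>8\lambda]\le e^{-2\lambda}\E[(Y+1)^2e^{Y/4}]\le Ct^2.
\end{equation}

\noindent\textbf{The case $r=1$.}
Here $x=x_1\otimes x_2$.
With $Y_i=d|\langle x_i,\psi\rangle|^2$, we have $X=Y_1Y_2$ and $Y=(Y_1+Y_2)/2$.
The denominator of $Z_x$ is at least $(Y_1+t)(Y_2+t)/2$, so
\[
Z_x\le2X+2(Y+t)\Big(\frac1{Y_1+t}+\frac1{Y_2+t}\Big).
\]
Each $Y_i$ has density at most $1$, which gives $\E(Y_i+t)^{-1}\le C\lambda$.
Splitting at $Y=8\lambda$ and using Equation~\eqref{eq:tail} gives $\E Z_x\le C\lambda^2$.
This proves Equation~\eqref{eq:na} for $r=1$.

\noindent\textbf{The case $r\ge2$.}
Let $\Pi_s$ project onto $U_s$, and call $x$ \emph{internal} if $\|(I\otimes\Pi_s)x\|^2>1/2$.
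Since
\[
\sum_xc_x\|(I\otimes\Pi_s)x\|^2=\sum_s\tr(M_s^\dagger M_s\otimes\Pi_s)\le rd,
\]
internal effects have total weight $\sum c_x/d^2\le2r/d$.
Cauchy--Schwarz gives $Z_x\le X+Y/t+1$, so they contribute at most $Ch^2r/(td)$ in expectation.

Now let $x$ be any other effect.
Write $\psi=z/\|z\|$ for a standard complex Gaussian vector $z=z_1+z_2$, with $z_1\in U_s$ and $z_2\in U_s^\perp$.
Given $z_1$, the variable $f=\langle x,z\otimes z\rangle$ is a shifted circular complex Gaussian.
Its variance is $v=\sum_i\mu_i|\zeta_i|^2$, where the $\zeta_i$ are independent standard complex Gaussians and $\sum_i\mu_i\ge1/2$.

Put $\kappa=1-1/\lambda\in(0,1)$.
Shifting a circular Gaussian cannot increase the mass of a centered disk, so $\E[|f|^{-2\kappa}\mid z_1]\le\Gamma(1-\kappa)v^{-\kappa}$.
Jensen's inequality gives $\E v^{-\kappa}\le2\Gamma(1-\kappa)$.
Moreover, $|f|^2=X(\|z\|^2/d)^2$ with independent factors, and $\E(\|z\|^2/d)^{-2\kappa}\ge1$.
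Thus
\[
\E X^{-\kappa}\le\E|f|^{-2\kappa}\le2\Gamma(1/\lambda)^2\le2\lambda^2.
\]
Since $X+t^2\ge X^\kappa t^{2(1-\kappa)}=e^{-2}X^\kappa$, we obtain $\E(X+t^2)^{-1}\le C\lambda^2$.
Finally, $Z_x\le2X+2(Y+1)^2/(X+t^2)$.
Splitting at $Y=8\lambda$ gives $\E Z_x\le C\lambda^4$, which completes the proof of Equation~\eqref{eq:na}.

\noindent\textbf{Summing over rounds.}
Given $\psi$ and the seed, the rounds of a nonadaptive protocol are independent.
Each has overlap at least $(1-t)^2\ge1/4$ by (B2), so $-\log B\le2(1-B)$ for each round.
Joint concavity and Jensen's inequality show that the two records, averaged over $\psi$, satisfy
\[
-\log B\le CJh^2\Big(\lambda^4+\frac{r-1}{td}\Big).
\]
By (B3), separating them requires
\[
J\ge c\min\left\{\frac L{h^2\lambda^4},\ \frac{dtL}{(r-1)h^2}\right\}.
\]
We have $q(\varrho_t)=(1-1/d)(2t-t^2)$.
For estimation take $t=\eta/4$ and $h=3\eps$, so that both impurities are at most $\eta$ and differ by more than $2\eps$.
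For testing take $t=h=2\eps$.
Combining with the lower bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:test}, which supply the term $\sqrt{dL}/\eps$, proves the theorem.
\qed

\section{Purest State Identification: Upper and Lower Bounds}\label{app:id}

\subsection{Proof of Theorem~\ref{thm:id-upper}}

Every call uses fresh copies.
A union bound shows that all calls meet their guarantees, except with probability at most $\sum_j2K\delta/(4Kj^2)<\delta$.
On this event $q_i\in S_i$ in every epoch, so $i^\star$ is never removed.

For $x\in S_i$ and either estimator,
\[
|x-q_i|\le\alpha\sqrt x+\alpha\sqrt{q_i}+2\beta\le2\alpha\sqrt{q_i}+\alpha\sqrt{|x-q_i|}+2\beta.
\]
Since $\alpha^2\le C\beta$, this implies $|x-q_i|\le C(\alpha\sqrt{q_i}+\beta)$.
As $q_{i^\star}\le q_i$, the same radius bounds $S_{i^\star}$.
Apply Equation~\eqref{eq:budget} with $\eps=\Delta_i$ and $\eta=q_i$.
It shows that source $i$ is removed by any epoch with
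\begin{equation}\label{eq:remove}
2^jN_0\ge C_1R(\Delta_i,q_i,L^{(j)}).
\end{equation}

Let $R_i=R(\Delta_i,q_i,L_i)$, and note that $N_0/2\le R_i\le N_0L_i/\Delta_i^2$.
For a constant $C_2\ge2$, let $j_i$ be the first epoch with $2^{j_i}N_0\ge C_2R_i$.
Then $2^{j_i}N_0\le2C_2R_i$, so $j_i\le\log_2(2C_2L_i/\Delta_i^2)$ and $L^{(j_i)}\le C(\log C_2)L_i$.
The rate grows at most linearly in its last argument.
A large enough universal $C_2$ therefore ensures Equation~\eqref{eq:remove} at $j=j_i$.
Summing the geometric epoch budgets bounds the cost of source $i$ by $CR_i$.
The best source costs no more than the last source removed.
\qed

\subsection{Proof of Theorem~\ref{thm:id-lower}}

Truncate the algorithm at $T_0$ copies.
Let $n_i$ be the expected number of copies of source $i$ in the truncated run on the given instance, so that $\sum_in_i\le T_0$.

Fix $i\ge2$, and take $\ket0=e_i$, $w=w_i$, and $a=\min\{w_i,\Delta_i\}$ in Proposition~\ref{prop:test}.
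Build a test by using the unknown state as source $i$.
The other sources are known and no quantum data pass between rounds, so their rounds can be simulated with classical randomness.
Accept exactly when the truncated algorithm returns source $1$ using at most $8n_i$ copies of source $i$.
Reject before any request that would exceed this cap.

On input $\tau_w=\rho_i$, Markov's inequality bounds the rejection probability by $\delta+1/8\le1/4$.
Every alternative has impurity below $q_1$.
Indeed, if $a=\Delta_i$ its impurity is less than $q_i-\Delta_i=q_1$, and if $a=w_i$ it is pure while $q_1>0$.
Source $i$ is then the unique purest source, so the test accepts with probability at most $\delta$.
Proposition~\ref{prop:test} gives $8n_i\ge cR(a,w_i,1)$.
Since $a\le\Delta_i$ and $w_i\ge q_i/2$, it follows that $n_i\ge cR(\Delta_i,q_i,1)$.
Summing over $i$ proves the theorem.
\qed

\end{document}
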